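# Differentially Private Submodular Maximization with the Optimal Curvature Ratio and Nearly Linear Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a monotone submodular function of sensitivity $\Delta$ and total curvature $\kappa$ under a matroid or knapsack constraint. Let $n$ be the size of the ground set and $r$ the largest size of a feasible set. For every fixed $\gamma>0$, we give a pure $\epsilon$-differentially private algorithm with approximation ratio $1-\kappa/e-\gamma$ and additive error $\tilde O(r\Delta/\epsilon)$. In expectation it makes $\tilde O(n)$ value queries in polylogarithmically many rounds. For knapsacks, these two bounds also carry a logarithm of the cost range. Up to $\gamma$ and logarithmic factors, the ratio, the error and the number of queries are optimal at the same time.

## 1 Introduction

For a set function $F:2^V\to\mathbb R$, write $F(A|B)=F(A\cup B)-F(B)$. The function is submodular if $F(v|B)$ does not increase as $B\subseteq V\setminus\{v\}$ grows. Its multilinear extension $f(x)$ is the expected value of a random set containing each $v$ independently with probability $x_v$. Such objectives are often computed from personal data.

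**Example 1.** *A hospital chooses diagnostic tests within a budget, so as to maximize their mutual information with a disease in a naive Bayes model fitted to patient records. One record has little effect on the value of any set of tests, but the objective is not a sum over patients (Mitrovic et al., 2017).*

The exponential mechanism over all feasible sets has error $O(r\Delta\ln n/\epsilon)$, but takes exponential time. Private greedy algorithms are efficient, but pay for each of their $r$ selections in both privacy and queries. We show that polylogarithmically many private selections, each of a whole batch of elements, suffice for the best possible ratio.

### 1.1 Preliminaries

**Notations.** A *polymatroid function* is a monotone submodular $G$ with $G(\emptyset)=0$. It is *unit* if $G(v)\le1$ for all $v$. For a vector $w$, let $w(A)=\sum_{v\in A}w_v$. The random set $B_q$ keeps each element of $B$ independently with probability $q$. The random set $\Pi(z)$ contains each $v$ independently with probability $1-e^{-z_v}$.

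We assume that $1/\gamma\ge100$ is an integer. Constants in $O(\cdot)$ are absolute. The notation $\tilde O(\cdot)$ also hides a function of $\gamma$ and an absolute power of $\ln(2n)$.

**Constraints and curvature.** The constraint is public. It is either a matroid or a knapsack $c(S)\le1$ with positive costs. We delete infeasible singletons, which does not increase the curvature, and assume $F(\emptyset)=0$, which at most doubles the sensitivity. Put $\ell_v=F(v|V\setminus\{v\})$. The total curvature is the least $\kappa\in[0,1]$ with $\ell_v\ge(1-\kappa)F(v)$ for all $v$.

**Model.** We count value queries to $F$. A *round* is a collection of queries asked in parallel. We assume exact real arithmetic and exact sampling from standard distributions.

**Standard facts.** Let $G$ be a polymatroid function.

- **(F1)** $\mathbb E\,G(B_q)\ge qG(B)$. The mean value of a uniformly random $j$-subset of $B$ is concave in $j$.
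- **(F2)** Among random sets with marginals $x$, the set $\{v:u\le x_v\}$ with $u$ uniform in $[0,1]$ minimizes $\mathbb E\,G$ (Lovász, 1983).
- **(F3)** A point $x$ of a matroid polytope can be rounded in polynomial time, without querying $F$, to an independent set $S$ with $\mathbb EF(S)\ge f(x)$ (Calinescu et al., 2011; Chekuri et al., 2010).

### 1.2 Related work

**Non-private submodular maximization.** Sviridenko et al. (2017) obtained the ratio $1-\kappa/e-\gamma$ for matroids. They also showed that polynomially many queries cannot beat $1-\kappa/e$, even under a cardinality constraint. Yoshida (2019) obtained the same ratio for knapsacks. Sublinearly many queries cannot give a constant ratio (Li et al., 2022).

Our outer algorithm borrows decreasing thresholds from Badanidiyuru and Vondrák (2014), the distorted objective from Feldman (2021), and random blocks from Buchbinder and Feldman (2025). The treatment of expensive knapsack items follows Ene and Nguyen (2019).

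**Differentially private submodular maximization.** Error nearly linear in $r$ is known for *decomposable* objectives, which are sums over individuals (Gupta et al., 2010; Chaturvedi et al., 2021; Ghazi et al., 2024). For general $\Delta$-sensitive objectives, the closest results are the following, with logarithms omitted. Here $R$ is the rank or $1/c_{\min}$.

| | Constraint | Privacy | Ratio | Error | Queries |
|---|---|---|---|---|---|
| Mitrovic et al. (2017) | cardinality; matroid | $\epsilon$ | $1-1/e$; $1/2$ | $r^2\Delta/\epsilon$ | $nr$ |
| Mitrovic et al. (2017) | cardinality; matroid | $(\epsilon,\delta)$ | $1-1/e$; $1/2$ | $r^{3/2}\Delta/\epsilon$ | $nr$ |
| Sadeghi and Fazel (2021) | matroid, knapsack | $\epsilon$ | $1-1/e$ | $\sqrt{\Delta R^3n/\epsilon}$ | exact $\nabla f$ |
| Zadicario and Milo (2026) | knapsack | $(\epsilon,\delta)$ | $1-1/e$ | $r^{3/2}\Delta/\epsilon$ | $n^3r$ |
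| This paper | matroid, knapsack | $\epsilon$ | $1-\kappa/e-\gamma$ | $r\Delta/\epsilon$ | $n$ |

The bound of Sadeghi and Fazel, which improved on Rafiey and Yoshida (2020), treats $\max_vF(v)$ as a constant. With $R/\gamma$ iterations, their loss is $\gamma R\max_vF(v)+\tilde O(R^2n\Delta/\epsilon)$.

They also state the ratio $1-\kappa/e$ for their $\kappa$-DPCG algorithm. That algorithm imposes the data-dependent constraint $\ell^Tx\ge\ell^Tx^*$ without noise, so it is not private as written. Under a rank-one constraint, the modular weights $(1+\Delta,1)$ and $(1,1+\Delta)$ force different outputs. We therefore handle curvature differently.

**Sampling.** Rebeschini and Karbasi (2015) proved rapid mixing for log-submodular distributions with weak interactions. We use coupling from the past (Propp and Wilson, 1996), crossed bounding chains (Häggström and Nelander, 1998), and parallel simulation by fixed-point iteration (Liu and Yin, 2022). Averaging a submodular function over a sampling rate goes back to Filmus and Ward (2014).

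### 1.3 Contributions

- In Section 3, we privately carry out an entire threshold of the greedy algorithm with $\tilde O(1)$ exponential mechanisms over subsets. Earlier batches weaken the interactions among later ones, so each mechanism can be sampled exactly with $\tilde O(n)$ expected queries.
- In Section 4.1, we replace $\ell(S)$, whose sensitivity can grow with $|S|$, by a submodular function of sensitivity $O_\gamma(\Delta)$. This gives the ratio $1-\kappa/e-\gamma$ without knowledge of $\kappa$.
- In Section 4.2, we prove the main result, Theorem 3, for both constraints.

## 2 Differential privacy

An algorithm is $\epsilon$-differentially private ($\epsilon$-DP) if changing one record changes the probability of any set of outputs by a factor of at most $e^\epsilon$. The objective is $\Delta$-sensitive if such a change moves each value $F(S)$ by at most $\Delta$.

**Theorem 1** (Dwork and Roth, 2014). *Privacy parameters add under adaptive composition. For scores of sensitivity $s$, each of the following is $\epsilon$-DP:*

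1. *adding $\mathrm{Lap}(s/\epsilon)$ noise to a score;*
2. *reweighting a public measure by $\exp(\epsilon\cdot\mathrm{score}/2s)$ and sampling from it;*
3. *AboveThreshold, which returns the first of $N$ scores found to exceed a threshold. With probability $1-p$, all its comparisons are accurate to within $8s\ln(2N/p)/\epsilon$.*

**Theorem 2** (Liu and Talwar, 2019, Theorem 3.2). *Repeat an $\epsilon$-DP algorithm that returns a candidate and a score, stopping after each run with a fixed probability. Returning the candidate with the highest score is $3\epsilon$-DP.*

## 3 Differentially private selection in batches

In this section, $n$ is any upper bound on the size of the ground set. For a large absolute constant $C$, set
$$h=\lceil\log_2(4n/\gamma)\rceil,\qquad \xi=\frac{\gamma}{14h},\qquad \eta=\lceil C\xi^{-1}\ln(n/\gamma)\rceil,\qquad \alpha=\eta^{-2}.$$
Thus $\eta=\tilde O(1)$, while $e^{\xi\eta}$ dominates the fixed powers of $n\eta$ that occur below. A procedure has *cost* $c$ if it makes $\tilde O(cn)$ queries in $\tilde O(c)$ rounds in expectation.

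### 3.1 Sampling a batch

Let $\Phi$ be a polymatroid function, let $0<\lambda\le e^{-\eta/3}$, and let $q$ be uniform in $[\alpha/2,\alpha]$. A *batch* is a sample from
$$\mu_{\Phi,\lambda}(B)\propto\lambda^{|B|}e^{\Psi(B)},\qquad \Psi(B)=\eta\,\mathbb E[\Phi(B_q)/q].$$
The function $\Psi$ is a polymatroid function. For $v\notin B$ and $A\cap B=\emptyset$, the definition and (F1) give
$$\Psi(v|B)=\eta\,\mathbb E\,\Phi(v|B_q),\qquad \Psi(A|B)\ge\eta\,\mathbb E\,\Phi(A|B_\alpha).\tag{1}$$

Define the *rates* $y_v=\lambda e^{\eta\Phi(v)}$. Call $\Phi$ *calm* if it is unit and
$$\Phi(v)-\mathbb E\,\Phi(v|\Pi(y))\le\frac1{64\eta}\qquad\text{for all }v.\tag{2}$$
Call it *weakly calm* if this holds with $32$ in place of $64$. A weakly calm function has all rates at most $1$, because $y_v>1$ would give $\Phi(v)\ge1/3$ and $\mathbb P[v\in\Pi(y)]\ge1/2$.

**Lemma 1.** *Suppose that $\Phi$ is unit and its rates are at most $1$. There is a random map $\mathcal T:2^V\to2^V$ that preserves $\mu=\mu_{\Phi,\lambda}$ and can be evaluated with $\tilde O(n)$ expected queries. There is also a test of cost $1$ that either fails, or certifies that $\mathcal T$ is constant and returns its value. The test succeeds with probability at least $e^{-3n\eta}$, and at least $1-e^{-\eta/20}$ if $\Phi$ is weakly calm.*

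*Proof.* **The map.** Put $d_v(B)=\eta\Phi(v)-\Psi(v|B\setminus\{v\})$. A *trial* consists of $q$, a set $V_q$ and a uniform $\omega\in[0,1]$. It is a *witness* for $(v,B)$ if
$$\omega\le\Phi(v)-\Phi\big(v\,|\,(V_q\cap B)\setminus\{v\}\big).$$
This has probability $d_v(B)/\eta$, and a witness remains one when $B$ grows.

During the time interval $[-\eta,\eta]$, each $v$ has two Poisson clocks. Every ring comes with fresh trials and a uniform $\omega'\in[0,1]$. Let $D$ be the number of witnesses for $v$ and the current state.

- The birth clock has rate $y_v$ and uses $\mathrm{Poi}(\eta^2+\eta)$ trials. It inserts $v$ if $\omega'\le(1+1/\eta)^{-\max(D-\eta,0)}$.
- The death clock has rate $3$ and uses $\mathrm{Poi}(\eta^2)$ trials. It removes $v$ if $3\omega'\le(1+1/\eta)^{\min(D,\eta)}$.

Death rings with $3\omega'\le1$ remove $v$ in every state. These *sure deaths* have rate $1$.

Write $d=d_v(B)$. Multiplying the $\mathrm{Poi}(\eta d)$ probabilities by $(1+1/\eta)^D$ gives $e^d$ times the $\mathrm{Poi}((\eta+1)d)$ probabilities. Hence the removal rate is $e^d$ times the probability of accepting a birth. Since $\mu(B\cup\{v\})/\mu(B)=y_ve^{-d}$ for $v\notin B$, the chain is reversible for $\mu$. Let $\mathcal T$ map its initial state to its final state.

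The removal rate has derivative in $[0,e^d]$ as a function of $d$. For $d\le1/8$, a birth is rejected with probability at most $e^{-\eta}\mathbb Ee^D\le e^{-\eta/2}$.

**The test.** Start with the constant trajectories $B^{+,0}=V$ and $B^{-,0}=\emptyset$. The trajectory $B^{+,j+1}$ starts at $V$ and follows the rings, counting witnesses against the current state of $B^{-,j}$. The trajectory $B^{-,j+1}$ starts at $\emptyset$ and counts them against $B^{+,j}$. Each iteration takes one round. By induction, every trajectory of the chain lies between $B^{-,j}$ and $B^{+,j}$. The test succeeds if $B^{-,\eta}=B^{+,\eta}$ at time $\eta$.

This happens whenever there are no birth rings and every element has a sure death, an event of probability at least $e^{-3n\eta}$.

**Weakly calm functions.** Let $U$ be the set of elements with a birth ring, and put $\zeta_v=\Phi(v)-\mathbb E[\Phi(v|U_\alpha)\mid U]$. Give each birth ring one of $\eta^2$ random colours. The colour classes are independent copies of $\Pi(2y/\eta)$. Given $U$, each of them stochastically contains $U_\alpha$. By Jensen's inequality,
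$$\mathbb Ee^{\eta^2\zeta_v}\le\Big(1+\frac{e-1}{32\eta}\Big)^{\eta^2}\le e^{\eta/16}.$$
So, except with probability $ne^{-\eta/16}+ne^{-\eta}$, all $\zeta_v\le1/(8\eta)$ and every element has a sure death before time $0$. Condition on this and on the birth times. For $j\ge1$, both bounding trajectories then lie in $U$ from time $0$ on, and $d_v\le1/8$ on subsets of $U$.

Let $B\subseteq U$ and $u\notin B$, and put $\psi(p)=\mathbb E\,\Phi(u|B_p)$. By symmetry of second differences and (1),
$$\sum_{v\in B}\big(d_v(B\cup\{u\})-d_v(B)\big)=\sum_{v\in B}\big(\Psi(u|B\setminus\{v\})-\Psi(u|B)\big)=\eta\,\mathbb E[-q\psi'(q)]\le2\eta\zeta_u\le\tfrac14.\tag{3}$$

Call $B^{+,j}\setminus B^{-,j}$ the $j$-th *gap*. Consider the rate at which death rings add elements to the $(j+1)$-th gap. Such elements belong to $B^{-,j+1}\subseteq B^{+,j}$. Those in the $j$-th gap contribute at most $e^{1/8}-1$ each. For those in $B^{-,j}$, insert the elements of the $j$-th gap one at a time and apply (3). They contribute at most $e^{1/8}/4$ per inserted element. The total rate is therefore at most half the size of the $j$-th gap.

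Sure deaths remove gap elements at rate $1$, and a birth ring adds one with probability at most $e^{-\eta/2}$. If there are $N$ birth rings, the expected gap sizes satisfy, for $j\ge1$ and $t\ge0$,
$$g_{j+1}(t)\le ne^{-t}+\tfrac12\int_0^te^{s-t}g_j(s)\,ds+Ne^{-\eta/2}.$$
Induction gives $g_j(t)\le n2^{1-j}+3ne^{-t/4}+2Ne^{-\eta/2}$. Take $j=t=\eta$ and use $\mathbb EN\le2n\eta$. □

Let $k(\Phi,\lambda)$ be the least integer $k$ such that $\Phi(\cdot|A)$ is calm for some $A$ with $|A|+\Phi(A)\le k$. It is finite, since $A=V$ gives a calm function.

**Lemma 2.** *An exact sample from $\mu_{\Phi,\lambda}$ can be drawn at cost $e^{4\eta^3k}$, where $k=k(\Phi,\lambda)$.*

*Proof.* We first give a slow sampler. Examine the sets $A$ in order of $\lceil|A|+\Phi(A)\rceil$. Skip $A$ unless $\Phi(\cdot|A)$ is unit with rates at most $1$. Otherwise, estimate the left sides of (2) for $\Phi(\cdot|A)$ from $n\eta^7$ samples. Stop when all estimates are at most $3/(128\eta)$. This happens at $A=V$ at the latest.

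Sample $B\sim\mu_{\Phi(\cdot|A),\lambda}$ by coupling from the past: draw maps from Lemma 1 backwards in time until one is certified constant, and apply the later maps to its value. Accept $B$ with probability
$$\exp\big(-\eta\,\mathbb E[\Phi(A|B_q)/q]\big)\ge e^{-2\eta^3\Phi(A)},$$
and repeat otherwise. To toss this coin, draw $\mathrm{Poi}(2\eta^3\Phi(A))$ copies of $(q,B_q)$, and let each cause rejection with probability $\Phi(A|B_q)/(2\eta^2q\Phi(A))$. Since $\Phi(X)-\Phi(X|A)=\Phi(A)-\Phi(A|X)$, the accepted set has law $\mu_{\Phi,\lambda}$, whichever $A$ was chosen.

By Hoeffding's inequality, all estimates are within $1/(128\eta)$ except with probability $n2^ne^{-n\eta^4}$. If they are, then $\Phi(\cdot|A)$ is weakly calm and $|A|+\Phi(A)\le k$, so we expect $\tilde O(n^2)e^{3\eta^3k}$ queries. If not, we expect at most $e^{3\eta^3(k+n)}$ queries, because $\Phi(V)\le k+n$. The second case does not change the bound.

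If Lemma 1 does not apply to $\Phi$, use the slow sampler. If it does, draw $\mathcal T$ and run its test. Return the certified value on success. On failure, return $\mathcal T(B)$, where $B$ comes from the slow sampler. The output is distributed as $\mathcal T(B)$ for an independent $B\sim\mu_{\Phi,\lambda}$, so it is exact.

For $k=0$, the slow sampler is called with probability at most $n^{-2}$. For $k\ge1$, we have $n^2\le e^{\eta^3k}$. □

### 3.2 The Halve algorithm

Algorithm 1 raises $\lambda$ gradually. The batches of one level are used to make the next level calm.

> **Algorithm 1** Halve$(G)$
>
> 1. Set $\Phi=G$, $W=\emptyset$, $\lambda=e^{-2\eta}$, $K=256\eta$ and $Q=\eta^5$.
> 2. While $\lambda<e^{-(1/2-\xi)\eta}$:
>    - Draw $K$ groups of $Q$ independent batches from $\mu_{\Phi,\lambda}$. Colour each element of each batch red or blue by a fair coin.
>    - Let $X_0$ be $W$ together with all red elements. Let $X_l$ be $X_{l-1}$ together with the blue elements of group $l$.
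>    - Set $\Phi\leftarrow\frac1K\sum_{l=1}^KG(\cdot|X_{l-1})$, $W\leftarrow X_K$ and $\lambda\leftarrow e\lambda$.
> 3. Draw $\eta^{12}$ independent batches from $\mu_{\Phi,\lambda}$, add them to $W$, and return $W$.

We need two lemmas to bound its cost.

**Lemma 3.** *Let $\phi$ be a nondecreasing set function with increments at most $1$, and let $s\ge1$. Then $\mathbb Ee^{-s\phi(R)}\le e^{-s\mathbb E\phi(R')}$ in each of the following cases:*

1. *$R$ and $R'$ have independent coordinates, and $\mathbb P[v\in R]\ge2s\,\mathbb P[v\in R']$ for all $v$;*
2. *$R=\Pi(z)$ and $R'=\Pi(z')$ with $z\ge2sz'$.*

*Proof.* For one coordinate with increment $d\in[0,1]$ and probabilities $p\ge2sp'$, we have $1-p(1-e^{-sd})\le e^{-pd/2}\le e^{-sp'd}$. Averaging $\phi$ over a coordinate preserves its hypotheses, so the first case follows by induction. For the second, split each $v$ into $N$ copies with probabilities $z_v/N$ and $z'_v/N$, and let $N\to\infty$. □

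**Lemma 4.** *If $G$ is unit, then $\mathbb Ee^{4\eta^3k(\Phi,\lambda)}\le2$ at every level of Algorithm 1.*

*Proof.* The initial function is calm, since its rates sum to at most $ne^{-\eta}$. Condition on any history leading to $(\Phi,\lambda)$, and let $\Phi'$ be the next function. We construct small sets $A^*$ and $T^*$ such that $\Phi'(\cdot|A^*\cup T^*)$ is calm for the parameter $e\lambda$.

**One group.** Let $R^1,\dots,R^Q$ be the red parts of its batches, with union $R$. Given $R^i$, the blue part $Z$ has law proportional to $(\lambda/2)^{|Z|}e^{\Psi(R^i\cup Z)}$. This law is stationary for the following chain. An element $v$ outside the current batch $B^i_t$ is born blue at rate $\frac\lambda2e^{\Psi(v|B^i_t)}$, and blue elements have $\mathrm{Exp}(1)$ lifetimes. Run these $Q$ stationary chains independently for $t\in[0,1]$. We may take their final states to be the actual batches.

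Births of $v$ with lifetime above $1$ have total intensity at least $\frac{\lambda}{2e}\sum_i(e^{\Psi(v|B^i_t)}-1)$. Construct the chains so that the first such birth occurs when the integrated intensity reaches an $\mathrm{Exp}(1)$ variable $E_v$. These variables are independent of each other and of the red sets. By Jensen's inequality, $v$ is blue at time $1$ whenever
$$E_v\le\frac{Q\lambda}{2e}(e^{\eta m_v}-1),\qquad\text{where } m_v=\frac1{\eta Q}\sum_i\int_0^1\Psi(v|B_t^i)\,dt.\tag{4}$$

Fix $A$ and condition on $B=B^i_t$. Then $R^i$ is a uniformly random subset of $B$. Put $\phi(Z)=-\Phi(A\setminus B\,|\,Z\cup(A\cap B))$, which satisfies the hypotheses of Lemma 3. Since $\Phi$ is unit, and by (1),
$$\Phi(A|R^i)\le|A\cap B|-\phi(R^i),\qquad \frac1\eta\sum_{v\in A}\Psi(v|B)\ge-\mathbb E\phi(B_\alpha).$$
The event $A\cap R^i=\emptyset$ has probability $2^{-|A\cap B|}$ and is independent of $\phi(R^i)$. Lemma 3 with $s=1$ and concavity of the square root give
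$$\mathbb E\Big[\mathbf 1_{A\cap R^i=\emptyset}\exp\Big(\tfrac12\Phi(A|R^i)-\tfrac1{2\eta}\sum_{v\in A}\Psi(v|B^i_t)\Big)\Big]\le1.$$
Remove the conditioning, apply Jensen's inequality in $t$, and multiply over $i$:
$$\mathbb E\Big[\mathbf 1_{A\cap R=\emptyset}\exp\big(\tfrac Q2(\Phi(A|R)-m(A))\big)\Big]\le1.$$

For group $l$, let $A_l\subseteq V\setminus R$ maximize $\Phi(A|R)-m(A)-|A|/\eta$. The maximum is nonnegative, and adding an element cannot increase it. Hence
$$\mathbb P[A_l=A]\le e^{-\eta^4|A|/2},\qquad \Phi(v|R\cup A_l)\le m_v+1/\eta\quad\text{for all }v.\tag{5}$$
The groups are independent, so $A^*=\bigcup_lA_l$ satisfies
$$\mathbb P[A^*=A]\le\big((1+e^{-\eta^4/2})^K-1\big)^{|A|}\le e^{-\eta^4|A|/3}.\tag{6}$$

**All groups.** Fix $A$ and $T$. Put $a_v=\eta G(v|X_0\cup A)$ and $z_v=\lambda e^{1+a_v}\mathbf 1_{a_v\ge2}$. Using the variables $E_v$ of group $l$, define $P_l=\{v:E_v\le Qz_v/64\}$. Given all red sets and the earlier groups, $P_l$ has the law of $\Pi(Qz/64)$. On the event $A^*=A$, (5) gives $\eta m_v\ge a_v-1$ in every group, so (4) gives $P_l\subseteq X_l$.

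Define
$$\phi_l(Z)=G(T|X_{l-1}\cup A)-G(T|X_{l-1}\cup A\cup Z),\qquad I(T)=\frac1K\sum_l\mathbb E_\Pi\,\phi_l(\Pi(z)).$$
Applying Lemma 3 with $s=\eta^4$ to the groups in turn shows that
$$\mathbb E\exp\Big(\eta^4\Big(KI(T)-\sum_l\phi_l(P_l)\Big)\Big)\le1.$$
On the event $A^*=A$, telescoping gives $\sum_l\phi_l(P_l)\le|T|$. Therefore
$$\mathbb P\big[A^*=A,\ I(T)\ge|T|/(128\eta)\big]\le e^{-\eta^4|T|}.\tag{7}$$

Take $A=A^*$, and let $T^*$ maximize $I(T)-|T|/(128\eta)$. Then $\Phi^*=\Phi'(\cdot|A^*\cup T^*)$ satisfies
$$\Phi^*(v)-\mathbb E\,\Phi^*(v|\Pi(z))=I(T^*\cup\{v\})-I(T^*)\le\frac1{128\eta}.$$
Its rates are at most $z_v+e^3\lambda$, and $ne^3\lambda\le1/(128\eta)$. So $\Phi^*$ is calm, and $k(\Phi',e\lambda)\le2(|A^*|+|T^*|)$.

The geometric mean of (6) and (7) gives $\mathbb P[A^*=A,T^*=T]\le e^{-\eta^4(|A|+|T|)/6}$. The expectation in the lemma is thus at most $(1+e^{8\eta^3-\eta^4/6})^{2n}\le2$. □

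Our inputs will be unit only with high probability, so we must also bound the cost when they are not. Let the *excess* $\mathrm{ex}(G)$ be the least value of $\lceil|A|+G(A)\rceil$ for which $G(\cdot|A)$ is unit. Conditioning $G$ on a set, or scaling it down, does not increase the excess. Repeatedly adding an element of marginal value above $1$ gives a set $A$ with
$$|A|\le G(A),\qquad \mathrm{ex}(G)\le3G(A).\tag{8}$$

**Lemma 5.** *For every polymatroid function $G$, Algorithm 1 has the following properties.*

1. *If $G$ has sensitivity $s$, releasing all batches is $\tilde O(s)$-DP.*
2. *Its cost is $\exp(\eta^{11}\mathrm{ex}(G))$.*
3. *$\mathbb P[\mathrm{ex}(2G(\cdot|W))\ge t]\le\exp(-\eta^{12}t)$ for all $t\ge1$.*
4. *Except with probability $e^{-\xi\eta/2}$, every batch satisfies $\mathbb E[G(B_q)/q]\ge(\frac12-2\xi)|B|$.*

*Proof.* (1) Given the history, $\Phi$ has sensitivity $2s$ and $\Psi$ has sensitivity $4\eta^3s$. Each of the at most $2\eta^{12}$ batches is therefore $8\eta^3s$-DP.

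(2) Let $A$ attain $k_0=\mathrm{ex}(G)$. The functions $G$ and $G(\cdot|A)$ differ by at most $k_0$. At most $512\eta^7$ batches precede any level. By the calculation in (1), the laws of these batches under the two functions differ by a factor of at most $\exp(4096\eta^{10}k_0)$. For each history, $k(\Phi,\lambda)\le k_0+k(\Phi(\cdot|A),\lambda)$. Now apply Lemma 4 to $G(\cdot|A)$, and then Lemma 2.

(3) Suppose that the excess is at least $t$. By (8), some nonempty $A$ disjoint from $W$ has $2G(A|W)\ge x:=\max\{|A|,t/3\}$. By (1), each batch $B$ of line 3 then avoids $A$ and satisfies
$$\mu(B\cup A)\ge\lambda^{|A|}e^{\eta x/2}\mu(B)\ge e^{\xi\eta x}\mu(B).$$
For fixed $A$, such sets $B$ have total probability at most $e^{-\xi\eta x}$. Raise this to the power $\eta^{12}$, use $x\ge|A|/2+t/6$, and sum over $A$.

(4) Since $\Phi\le G$, a violating set is nonempty and has $\mu(B)\le\lambda^{|B|}e^{\Psi(B)}\le e^{(1-\xi\eta)|B|}$. Sum over sets and batches. □

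### 3.3 The Saturate algorithm

Halve lowers all marginal values, but its output may contain many redundant elements. Algorithm 2 keeps only a small part of one batch, and repeats this at increasing prices. Put $t_j=1-\gamma/2-7\xi j$ for $0\le j\le h$.

> **Algorithm 2** Saturate$(G)$
>
> Start with $T=\emptyset$. For $j=h-1,\dots,0$, repeat the following $\eta^{17}$ times, and finally return $T$.
>
> 1. Set $W=\emptyset$. For $i=\eta,\dots,1$, add Halve$\big(G(\cdot|T\cup W)/(2^it_j)\big)$ to $W$.
> 2. Let $B$ be the largest batch drawn in line 1. If $B=\emptyset$, skip line 3.
> 3. Draw $\eta$ uniformly random subsets of $B$ of size $k=\max\{1,\lfloor\alpha|B|/2\rfloor\}$. Choose one, $S$, with probability proportional to $e^{\eta G(S|T)}$, and add it to $T$.

**Lemma 6.** *For inputs of sensitivity $s$, Algorithm 2 is $\tilde O(s)$-DP. Its cost is $\exp(\eta^{11}\mathrm{ex}(2^{1-\eta}G))$. If $G$ is unit, then with probability at least $1-(\gamma/n)^{100}$,*
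$$G(T)\ge(1-\gamma)|T|\qquad\text{and}\qquad G(v|T)\le1-\gamma/4\quad\text{for all }v.$$

*Proof.* Privacy follows by composition. In line 1, the first input to Halve has excess at most $\mathrm{ex}(2^{1-\eta}G)$. Each later input has $\mathbb E\exp(\eta^{11}\mathrm{ex})\le2$ by Lemma 5(3). This proves the cost bound.

Let $\Gamma_j=\max_Z\big(G(Z|T)-t_j|Z|\big)$. This lies in $[0,n]$ and does not increase as $T$ grows. Consider one repetition. Outside the failure events of Lemma 5(3) and (4), all marginals $G(v|T\cup W)$ are at most $t_j$. Thus $\Gamma_j\le|W|\le2\eta^{13}|B|$. Moreover, $\mathbb E[G(B_q|T)/q]\ge(t_j-4\xi)|B|$.

By concavity in (F1), a random $k$-subset of $B$ has mean value at least $(t_j-4\xi)k$. Its value is at most $k$, so it reaches $(t_j-5\xi)k$ with probability at least $\xi$. Except with probability $(\eta+1)e^{-\xi\eta}$, the chosen set therefore has $G(S|T)\ge(t_j-6\xi)k$. Then
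$$G(S|T)-t_{j+1}|S|\ge\xi k\ge\Gamma_j/(8\eta^{16}).$$

Adding $S$ lowers $\Gamma_{j+1}$ by at least the left side. After $\eta^{17}$ repetitions, $\Gamma_j$ is consequently at most half the value that $\Gamma_{j+1}$ had before them. At the end, $\Gamma_0\le2^{-h}n\le\gamma/4$, which bounds the marginals. Every added set has value at least $t_h=1-\gamma$ per element, which bounds $G(T)$. A union bound completes the proof. □

## 4 Differentially private submodular maximization

### 4.1 The Batched Continuous Greedy algorithm

Set $\sigma=\gamma^4$, $m=(1-\gamma)/\sigma$ and $\theta=\gamma^9$. The analysis uses the vector $w=(1-\theta)\nabla f((1-\theta)\mathbf 1)$ and the set function $g=F-w$. Since $\nabla f$ is nonincreasing, (F1) gives, for all sets $Y$ and $Z$,
$$F(Y\cup Z)\ge f\big((1-\theta)\mathbf 1_{Y\cup Z}\big)\ge(1-\theta)F(Y)+w(Z\setminus Y).$$
Consequently,
$$g\ge0,\qquad g(Y\cup Z)\ge g(Y)-\theta F(Y).\tag{9}$$

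**The linear part.** Draw $N=O_\gamma(\ln(2n))$ independent copies $R_1,\dots,R_N$ of $V_{1-\theta}$. By a fair coin, let $L$ be either $0$ or $\frac1{N\theta}\sum_jF(\cdot|R_j)$. In both cases, $L$ is a polymatroid function of sensitivity at most $2\Delta/\theta$.

**Lemma 7.** *With probability at least $1/4$, there is a vector $0\le\ell'\le\ell$ such that, for all $S$ and $v\notin S$,*
$$L(S)\le(1+2\gamma)w(S),\qquad L(v|S)\ge\ell'_v,\qquad \ell'(S)\ge(1-\kappa-\gamma)F(S).$$

*Proof.* If $\kappa>1-\gamma$, the choice $L=0$ works with $\ell'=0$. Otherwise, $F(v|R_j)\in[0,F(v)]$ has mean $\theta w_v/(1-\theta)\ge\theta\gamma F(v)$. By Hoeffding's inequality, with probability at least $1/2$, every $v$ has $L(v)\le(1+2\gamma)w_v$ and is missing from at least $(1-\gamma)\theta N$ of the sets $R_j$. Take $\ell'=(1-\gamma)\ell$ and use subadditivity. □

**The step objective.** We work on the labelled ground set $\mathcal V=V\times[\gamma^{-2}]$, and apply Section 3 with $|\mathcal V|$ in place of $n$. Let $\pi(\mathcal S)\subseteq V$ be the projection of $\mathcal S\subseteq\mathcal V$. Step $i\in[m]$ chooses a set $\mathcal I_i$ of pairs with distinct elements. It sets $S_i=\pi(\mathcal I_i)$ and $x_i=x_{i-1}+\sigma\mathbf 1_{S_i}$, where $x_0=0$.

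In step $i$, put $p_v=\sigma/(1-x_{i-1,v})\in[\sigma,\sigma/\gamma]$. For independent uniform variables $u_{i,l}\in[0,1]$, define
$$Z_i(\mathcal S)=\{v:\ (v,l)\in\mathcal S\text{ and }u_{i,l}\le p_v\text{ for some }l\},\qquad Y_i=Y_{i-1}\cup Z_i(\mathcal I_i),$$
with $Y_0=\emptyset$. Then $\mathbb P[v\in Y_i]=x_{i,v}$. Applying (F2) to one variable $u_{i,l}$ at a time gives $f(x_m)\ge\mathbb EF(Y_m)$.

With $a_i=(1-\sigma)^{m-i}$, the objective of step $i$ is
$$H_i(\mathcal S)=a_iJ_i(\mathcal S)+(1-a_i)\sigma L(\pi(\mathcal S)),\qquad J_i(\mathcal S)=\mathbb E\,F(Z_i(\mathcal S)\,|\,Y_{i-1}).$$
This is a polymatroid function of sensitivity $O_\gamma(\Delta)$, and $H_i(\mathcal V)\le\gamma^{-5}F(V)$. There are $O_\gamma(1)$ variables $u_{i,l}$, each compared with $O_\gamma(1)$ distinct numbers. So $H_i$ can be evaluated exactly with $\tilde O(1)$ parallel queries.

Fix $\tau_0=\tilde O(\Delta/\epsilon)$ with a sufficiently large hidden factor.

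> **Algorithm 3** Batched Continuous Greedy (one run)
>
> 1. Draw $L$. Set $M=2\gamma^{-5}\big(\max\{0,F(V)+\mathrm{Lap}(9\Delta/\epsilon)\}+\tau_0\big)$ and $\underline\tau=\max\{\tau_0,\gamma^{10}M/n^2\}$.
> 2. For $i=1,\dots,m$, choose $\mathcal I_i$ for the objective $H_i$ as in Section 4.2.
> 3. Round $x_m$ to a set $S$ by (F3), in the matroid specified in Section 4.2. If $S$ is infeasible, replace it by $\emptyset$.
> 4. Return $S$ with the score $F(S)+\mathrm{Lap}(9\Delta/\epsilon)$.

For a feasible set $O$, put $g_i=\mathbb E\,g(Y_i)$ and
$$\beta_i=\sigma\big(a_i(F(O)-g_{i-1})+(1-a_i)\ell'(O)\big)\le\sigma\,\mathrm{OPT}.$$
The next lemma shows that a gain of about $\beta_i$ is available in step $i$.

**Lemma 8.** *Assume the event of Lemma 7, and that $S_1,\dots,S_{i-1}$ are feasible. For every $\mathcal S\subseteq\mathcal V$, there is $b\in\mathbb R_+^O$ such that*
$$b_v\le\max_lH_i((v,l)|\mathcal S')\quad\text{whenever }\mathcal S'\subseteq\mathcal S\text{ and }v\notin\pi(\mathcal S'),\tag{10}$$
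*and $b(O)\ge\beta_i-O(\gamma)\big(\sigma\,\mathrm{OPT}+H_i(\mathcal S)\big)$.*

*Proof.* Take $b_v=a_i\gamma^2\sum_lJ_i((v,l)|\mathcal S)+(1-a_i)\sigma\ell'_v$. Submodularity and Lemma 7 give (10).

Write $J=J_i(\mathcal S)$, $Y=Y_{i-1}\cup Z_i(\mathcal S)$ and $S^l=\{v:(v,l)\in\mathcal S\}$. Let $O^u=\{v\in O:u\le p_v\}$ for a fresh uniform $u$. The set $Y\cup S^l$ does not depend on $u_{i,l}$, and $O^u$ is nonempty with probability at most $\sigma/\gamma$. Hence
$$\sum_{v\in O}J_i((v,l)|\mathcal S)\ge\mathbb EF(O^u|Y\cup S^l)\ge\mathbb EF(O^u|Y)-\frac\sigma\gamma\,\mathbb EF(S^l|Y).$$
Each label contributes all of $S^l$ to $Y$ with probability at least $\sigma$. Adding the labels one at a time gives $\sigma\sum_l\mathbb EF(S^l|Y)\le J$. So the subtracted term is at most $\gamma J$ on average over $l$.

Next, $F(O^u|Y)=w(O^u\setminus Y)+g(Y\cup O^u)-g(Y)$. Since $\mathbb P[v\notin Y]\ge(1-\gamma)(1-x_{i-1,v})$, the first term has mean at least $(1-\gamma)\sigma w(O)$. By (9), the rest is at least $g(O)-\theta F(O)-g(Y)$ when $u\le\sigma$, and at least $-\theta F(Y)$ otherwise. Finally, $\mathbb Eg(Y)\le g_{i-1}+J$ and $\mathbb EF(Y)\le m\,\mathrm{OPT}+J$. As $\theta m\le\gamma\sigma$, we obtain
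$$\mathbb EF(O^u|Y)\ge\sigma(F(O)-g_{i-1})-O(\gamma)(\sigma\,\mathrm{OPT}+J).$$
Multiply by $a_i$ and use $a_iJ\le H_i(\mathcal S)$. □

### 4.2 Matroid and knapsack constraints

Both constraints use one greedy routine. Let $\nu=1/(1-\gamma/2)$. The routine receives an objective $H$, a budget $\beta$, and a set $V'\subseteq V$ whose elements have sizes $\hat c_v$ that are powers of $\nu$. It also receives a matroid on $V$. We write $\mathrm{rk}(\mathcal S)$ for the rank of $\pi(\mathcal S)$. There are two cases:

- the given matroid, with $V'=V$, unit sizes and $\beta=\infty$;
- the free matroid, with $O(\gamma^{-1}\ln(2n))$ distinct sizes.

> **Algorithm 4** Greedy
>
> Start with $\mathcal S=\mathcal I=\mathcal I_0$, where $\mathcal I_0$ has distinct elements outside $V'$. Go through the powers $\rho$ of $\nu$ in decreasing order. For each size $\hat c$ with $\tau=\rho\hat c\in[\underline\tau,\nu M]$:
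>
> 1. Let $T$ be the output of Saturate on $G=\frac12\big(H(\cdot|\mathcal S)/\tau+\mathrm{rk}(\cdot|\mathcal S)\big)$, restricted to the pairs of size $\hat c$ not spanned by $\mathcal S$.
> 2. Let $I\subseteq T$ extend $\mathcal I$ to a basis of $\mathcal S\cup T$.
> 3. If $I$ would bring the total added size to $\beta$ or more, add to $\mathcal I$ a uniformly random subset of $I$ of the least cardinality that does so, and stop. Otherwise add $I$ to $\mathcal I$ and $T$ to $\mathcal S$.

**Lemma 9.** *Suppose that $H(\mathcal V)\le M$. With probability at least $1/3$, the final sets satisfy $H(\mathcal S)\le2H(\mathcal I)$ and*
$$H(\mathcal I|\mathcal I_0)\ge(1-4\gamma)\min\{1,\beta/\hat c(O')\}\big(b(O')-|O'|\underline\tau\big)$$
*for every independent $O'\subseteq V'$ and every $b\ge0$ satisfying (10).*

*Proof.* The first threshold for each size exceeds $M$. After a successful call to Saturate, the unspanned pairs of that size have marginal value at most $\tau/\nu$. By induction, every input $G$ is unit and every call succeeds, except with probability at most $1/6$.

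The inequality $G(T)\ge(1-\gamma)|T|$ gives
$$H(I|\mathcal S)\ge H(T|\mathcal S)-\tau(|T|-|I|)\ge(1-2\gamma)\tau|T|.$$
Since $H(T|\mathcal S)\le\tau|T|$, summing proves $H(\mathcal S)\le2H(\mathcal I)$. The random subset in line 3 gains at most $\tau$ per element, and by (F1) at least $(1-2\gamma)\tau$ on average. By Markov's inequality, it gains at least $(1-4\gamma)\tau$ per element with probability at least $1/2$.

Let $\phi(t)$ be the size added while $\rho\ge t$. We have shown that $H(\mathcal I|\mathcal I_0)\ge(1-4\gamma)\int_0^\infty\phi(t)\,dt$. Put $O_t=\{v\in O':b_v>\max(t\hat c_v,\underline\tau)\}$. Unless the budget is reached while $\rho\ge t$, (10) implies that all of $O_t$ is spanned by then. In both cases of the routine, this gives $\phi(t)\ge\min\{\beta,\hat c(O_t)\}$. Integrate over $t$. □

**Matroids.** Let $O$ be an optimal set. Each step runs Greedy with $\mathcal I_0=\emptyset$ and returns $\mathcal I_i=\mathcal I$. Rounding uses the given matroid.

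**Knapsacks.** Sort an optimal set by decreasing cost. Suppose that it has at least $8/\gamma$ elements. By submodularity, one of its first $1/\gamma$ groups of eight consecutive elements can be removed at a loss of at most $\gamma\,\mathrm{OPT}$. Let $O$ be what remains. Round the least cost in the removed group up to a power of two, $\bar c$. For a smaller optimal set, let $O$ be the whole set and $\bar c=0$. In either case,
$$c(O)\le1-4\bar c,\qquad E=\{v\in O:c_v>\bar c\}\ \text{ has at most }8/\gamma\text{ elements}.$$

Let $V'=\{v:c_v\le\bar c\}$ and $O'=O\setminus E$. If $\bar c>0$, obtain $\hat c_v$ by rounding $\max\{c_v,\bar c/n\}$ up to a power of $\nu$. Let $\beta$ be the largest number $\bar c\nu^j\le c(O')+\bar c$, so that $\beta\ge\hat c(O')/\nu^2$.

A run guesses $\bar c$, $\beta$, $|E|$ and a number $\Omega=2^{-j}M\in[\mathrm{OPT},2\,\mathrm{OPT}]$ with $0\le j\le O_\gamma(\ln(2n))$. Each guess is uniform among its possible values. Each step has two parts.

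1. Start with $\mathcal I_0=\emptyset$, and repeat $|E|$ times. Guess a multiple $z\in[0,\Omega]$ of $\gamma^6\Omega$. Scan the pairs whose elements are unused and lie outside $V'$, in order of increasing cost. Add the first one whose marginal value AboveThreshold finds to exceed $z-\tau_0$, if there is one.
2. If $\bar c>0$, run Greedy from $\mathcal I_0$ with the free matroid.

Write $V^t=\{v:c_v>t\}$. Rounding uses the laminar matroid with capacities $\lceil x_m(V^t)\rceil$ on the sets $V^t$. Its polytope contains $x_m$.

Put $\Lambda=1$ for matroids and $\Lambda=\min\{n,\ln(e/c_{\min})\}$ for knapsacks.

**Lemma 10.** *Suppose that $\mathrm{OPT}\ge\tau_0$. With probability at least $1/\tilde O(\Lambda)$, the event of Lemma 7 holds, all sets $S_i$ and all independent sets of the rounding matroid are feasible, and every step satisfies*
$$H_i(\mathcal I_i)\ge\beta_i-O(\gamma\sigma\,\mathrm{OPT}+r\tau_0).\tag{11}$$

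*Proof.* With constant probability, the event of Lemma 7 holds and the noise in $M$ is at most $\tau_0$ in absolute value. Then $H_i(\mathcal V)\le M\le2\gamma^{-5}(n\,\mathrm{OPT}+2\tau_0)$, so $r\underline\tau=O(\gamma\sigma\,\mathrm{OPT}+r\tau_0)$. Lemma 9 holds in all steps with probability at least $3^{-m}$. For matroids, Lemmas 8 and 9 now give (11).

For knapsacks, the initial guesses are correct with probability at least $1/\tilde O(\Lambda)$. Let $\mathcal N$ be the laminar matroid on $V\setminus V'$ with capacities $|E\cap V^t|$. At each selection in part 1, let $z^*$ be the largest marginal value of a pair whose element can be added in $\mathcal N$. Lemma 7 gives $z^*\le\mathrm{OPT}$. With probability bounded below in terms of $\gamma$, every guess satisfies $z^*-\gamma^6\Omega\le z\le z^*$, and every comparison is accurate to within $\tau_0$.

In that case, the scan stops no later than the pair attaining $z^*$. An unused element that costs no more can also be added in $\mathcal N$, so $\pi(\mathcal I_0)$ stays independent. Take $b$ from Lemma 8 for the final set $\mathcal S$ of the step, with $\mathcal S=\mathcal I_0$ if Greedy is skipped. By the exchange axiom and (10), the $j$-th value of $z^*$ is at least the $j$-th largest $b_v$ on $E$. Thus
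$$H_i(\mathcal I_0)\ge b(E)-|E|(\gamma^6\Omega+2\tau_0).$$
Add the bound of Lemma 9 for $O'$, and apply Lemma 8, to obtain (11).

It remains to check feasibility. Each $S_i\cap V'$ costs at most $\beta+2\bar c$, so each $S_i$ is feasible. Also,
$$\lceil x_m(V^t)\rceil\le|E\cap V^t|+x_m(V'\cap V^t)+\mathbf 1_{t<\bar c}.$$
Integrating over $t\ge0$ shows that every independent set of the rounding matroid costs at most $c(E)+\beta+3\bar c\le c(O)+4\bar c\le1$. □

We can now prove the main result.

**Theorem 3.** *Fix $\gamma>0$. For non-negative, monotone, submodular, $\Delta$-sensitive objectives under a matroid or knapsack constraint, there is an $\epsilon$-DP algorithm that returns a feasible set $S$ with*
$$\mathbb E\,F(S)\ge\Big(1-\frac\kappa e-\gamma\Big)\mathrm{OPT}-\tilde O\Big(\frac{r\Delta}{\epsilon}\Big).$$
*It does not need to know $\kappa$. In expectation, it makes $\tilde O(\Lambda n)$ value queries in $\tilde O(\Lambda)$ rounds and runs in polynomial time.*

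*Proof.* We analyze one run of Algorithm 3, and then repeat it.

**Privacy.** Line 2 makes $\tilde O(1)$ calls to Saturate, on functions of sensitivity $O_\gamma(\Delta/\tau_0)$. It also makes $O_\gamma(1)$ calls to AboveThreshold, to which we give a total budget of $\epsilon/18$. For large enough $\tau_0=\tilde O(\Delta/\epsilon)$, line 2 is $\epsilon/9$-DP, whether or not the guesses are correct and the inputs are unit. A run is therefore $\epsilon/3$-DP.

**Cost.** Since $\tau\ge\gamma^{10}M/n^2$, every input to Saturate satisfies $2^{1-\eta}G\le\frac12(1+\gamma^{-5}F(V)/M)$. The excess of $2^{1-\eta}G$ is thus zero unless the noise in $M$ is below $-F(V)/2$. That event has probability at most $\exp(-\epsilon F(V)/18\Delta)$. When it occurs, (8) bounds the excess by $2F(V)/\tau_0$. For $\tau_0\ge36\eta^{11}\Delta/\epsilon$, Lemma 6 shows that a run has cost $1$. All other work is polynomial per query.

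**Utility.** We may assume that $\mathrm{OPT}\ge\tau_0$. On the event of Lemma 10, we have $J_i(\mathcal I_i)=g_i-g_{i-1}+\sigma w(S_i)$ and $w(S_i)\le\mathrm{OPT}$. Lemma 7 gives
$$H_i(\mathcal I_i)\le a_i(g_i-g_{i-1})+\sigma w(S_i)+2\gamma\sigma\,\mathrm{OPT}.$$
Combine this with (11), using $a_{i-1}=(1-\sigma)a_i$:
$$a_ig_i-a_{i-1}g_{i-1}+\sigma w(S_i)\ge\sigma a_iF(O)+\sigma(1-a_i)\ell'(O)-O(\gamma\sigma\,\mathrm{OPT}+r\tau_0).$$
The left sides sum to $g_m+\langle w,x_m\rangle=\mathbb EF(Y_m)\le f(x_m)$. Up to $O(\gamma)$, we have $\sigma\sum_ia_i=1-1/e$ and $\sigma\sum_i(1-a_i)=1/e$. Since $F(O)\ge(1-\gamma)\mathrm{OPT}$, Lemma 7 yields
$$f(x_m)\ge(1-\kappa/e-O(\gamma))\mathrm{OPT}-O(mr\tau_0).$$
The rounded set has mean value at least $f(x_m)$, and value at most $\mathrm{OPT}$. It therefore reaches $f(x_m)-\gamma\,\mathrm{OPT}$ with probability at least $\gamma$. Call such a run *good*. A run is good with probability at least some known $p=1/\tilde O(\Lambda)$.

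**Repetition.** Apply Theorem 2 with stopping probability $\gamma p$. The result is $\epsilon$-DP and uses $\tilde O(\Lambda)$ runs in expectation. A good run occurs except with probability at most $\gamma$. The largest noise in a score has expected magnitude $O(\Delta\ln(1/\gamma p)/\epsilon)=\tilde O(\Delta/\epsilon)$. Dividing $\gamma$ by an absolute constant gives the theorem. □

The error is optimal up to logarithms even for $\kappa=0$, by the packing argument of Gupta et al. (2010). Let $\epsilon\le1$ and $n\ge2^{32}r$, with the constraint $|S|\le r$. Let each record be an $r$-set $O$ that contributes $\Delta|S\cap O|/r$. Take $t=\lfloor r\ln(n/r)/(8\epsilon)\rfloor$ copies of a random $O$. Comparison with a fixed dataset shows that an $\epsilon$-DP algorithm attains $|S\cap O|\ge r/4$ with probability at most $e^{\epsilon t}2^r(r/n)^{r/4}\le1/8$. Any ratio of at least $1/2$ therefore needs error at least $\Delta t/8=\Omega(r\Delta\ln(n/r)/\epsilon)$.

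## 5 Conclusion

Under pure differential privacy, the ratio $1-\kappa/e-\gamma$ can be attained for matroids and knapsacks with error nearly linear in $r$, nearly linearly many queries, and few rounds. The result is asymptotic: the logarithmic exponents are large, and the query bound depends exponentially on a power of $1/\gamma$. The resource bounds hold in expectation, and privacy covers the output, not the running time. We leave worst-case bounds and the exact logarithmic factor in the error open.

## References

- A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. *SODA*, 2014.
- N. Buchbinder and M. Feldman. Extending the extension: Deterministic algorithm for non-monotone submodular maximization. *STOC*, 2025.
- G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.
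- A. Chaturvedi, H. L. Nguyen, and L. Zakynthinou. Differentially private decomposable submodular maximization. *AAAI*, 2021.
- C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. *FOCS*, 2010.
- C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.*, 2014.
- A. Ene and H. L. Nguyen. A nearly-linear time algorithm for submodular maximization with a knapsack constraint. *ICALP*, 2019.
- M. Feldman. Guess free maximization of submodular and linear sums. *Algorithmica*, 2021.
- Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 2014.
- B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, and A. Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. *ICML*, 2024.
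- A. Gupta, K. Ligett, F. McSherry, A. Roth, and K. Talwar. Differentially private combinatorial optimization. *SODA*, 2010.
- O. Häggström and K. Nelander. Exact sampling from anti-monotone systems. *Statistica Neerlandica*, 1998.
- W. Li, M. Feldman, E. Kazemi, and A. Karbasi. Submodular maximization in clean linear time. *NeurIPS*, 2022.
- H. Liu and Y. Yin. Simple parallel algorithms for single-site dynamics. *STOC*, 2022.
- J. Liu and K. Talwar. Private selection from private candidates. *STOC*, 2019. arXiv:1811.07971.
- L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.
- M. Mitrovic, M. Bun, A. Krause, and A. Karbasi. Differentially private submodular maximization: Data summarization in disguise. *ICML*, 2017.
- J. Propp and D. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Struct. Algorithms*, 1996.
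- A. Rafiey and Y. Yoshida. Fast and private submodular and $k$-submodular functions maximization with matroid constraints. *ICML*, 2020.
- P. Rebeschini and A. Karbasi. Fast mixing for discrete point processes. *COLT*, 2015.
- O. Sadeghi and M. Fazel. Differentially private monotone submodular maximization under matroid and knapsack constraints. *AISTATS*, 2021.
- M. Sviridenko, J. Vondrák, and J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Math. Oper. Res.*, 2017.
- Y. Yoshida. Maximizing a monotone submodular function with a bounded curvature under a knapsack constraint. *SIAM J. Discrete Math.*, 2019.
- R. Zadicario and T. Milo. Differentially private submodular maximization with a knapsack constraint. *ICML*, 2026. arXiv:2606.14951.
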